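# SHORT PROOFS FOR THE MODIFIED LANCZOS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Lanczos method of Nash (1984) computes a Newton-type search direction from a symmetric, possibly indefinite Hessian by adding a diagonal matrix to the Lanczos tridiagonal matrix. Assuming exact arithmetic, we give short, self-contained proofs of the three theorems of that paper. One induction shows that the method, started from a nonzero gradient, solves the modified Newton equations and produces descent directions. One exchange argument bounds the modification made by Nash's factorization. Earlier proofs of this bound examine three explicit candidate solutions of a two-variable subproblem. The present proof uses a symmetry of the subproblem and does not solve it.

**Key words.** unconstrained optimization, modified Newton method, Lanczos algorithm, modified Cholesky factorization

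## 1. Introduction.

Let $g\ne0$ and $G$ be the gradient and the $n\times n$ symmetric Hessian of a function that is to be minimized. If $G$ is positive definite, the Newton equations

$$Gp=-g \tag{1}$$

yield a descent direction. If it is not, they may have no solution, or a solution that points uphill. Gill and Murray (1974) deal with this by enlarging the diagonal of $G$ while factoring it. Fang and O'Leary (2008) survey methods of this kind.

When $G$ is available only through matrix-vector products, one can work instead with the tridiagonal matrix $T$ of the Lanczos (1950) process. Paige and Saunders (1975) obtained the conjugate-gradient method by factoring $T$. Nash (1984), following related proposals such as that of O'Leary (1982), factors $T+E$, where the diagonal matrix $E$ is chosen as $T$ is generated. His Theorem 1, on which the method is based, identifies the linear system that the iteration solves. His Theorem 2 is the quantitative guarantee

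$$\|E\|\le 3(\delta+\gamma+\zeta), \tag{2}$$

where $\delta>0$ is the pivot tolerance, and $\gamma$ and $\zeta$ are the largest magnitudes of the diagonal and subdiagonal entries of $T$. His Theorem 3 says that the nonzero iterates are descent directions. We prove all three, with the same numbering.

Nash proves Theorem 1 by deriving the conjugate-gradient method from a sequence of subspace minimizations and then transferring that derivation to a modified Hessian. In § 2.2 we verify the iteration directly, one equation per step, with no theory of conjugate gradients. The projected system and its triangular factors are the standard tools of Paige and Saunders (1975); see also Saad (2003, § 6.7). Here they are applied directly to $T+E$.

The closest work on Theorem 2 is by Ansari-Önnestam, Forsgren and Gill (2026, Proposition 4.1). They improve (2) to $\delta+\gamma+2\zeta$, and they also allow the target for the pivots to vary. Their proof first solves the subproblem that defines $E$ by comparing partial derivatives, and then estimates each of the three resulting formulas. Nash's proof also goes through these three formulas. In § 2.4 both steps are replaced by one comparison with a competing feasible point.

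The fact behind that comparison is classical: among rectangles of a given area, the square has the least perimeter. It is also implicit in their comparison of derivatives. The simplification comes from writing the subproblem symmetrically, so that one inequality bounds both corrections. We obtain their bound with a small refinement, and in § 2.5 we give matrices for which the refined bound is attained.

## 2. The modified Lanczos method.

Arithmetic is exact throughout, $\|\cdot\|$ is the 2-norm, and $e_q$ is the last column of the identity matrix of order $q$.

### 2.1. The Lanczos relations.

Starting from $v_0=0$ and $v_1=\pm g/\|g\|$, the Lanczos process forms

$$\beta_{j+1}v_{j+1}=Gv_j-\alpha_jv_j-\beta_jv_{j-1},\qquad \alpha_j=v_j^TGv_j,$$

where $\beta_{j+1}$ is the norm of the right-hand side. It stops at the first $s$ for which $\beta_{s+1}=0$. Let $V_q=(v_1,\dots,v_q)$, and let $T_q$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_q$ and subdiagonal $\beta_2,\dots,\beta_q$. The only outside facts we use are the basic properties of this process (Lanczos (1950), Parlett (1980)): $s\le n$, and

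$$V_q^TV_q=I,\qquad V_q^TGV_q=T_q\quad(1\le q\le s),\qquad GV_s=V_sT_s. \tag{3}$$

### 2.2. The system solved by the iteration.

Let $E_s$ be a diagonal matrix such that $T_s+E_s$ is positive definite, and let $E_q$ be its leading $q\times q$ block. Write

$$M_q=T_q+E_q=L_qD_qL_q^T,$$

with $L_q$ unit lower triangular and $D_q=\operatorname{diag}(d_1,\dots,d_q)$. The modified Lanczos iteration is

$$p_1=0,\qquad p_{q+1}=p_q+\tau_qV_qL_q^{-T}e_q,\qquad \tau_q=-v_q^Tr_q/d_q, \tag{4}$$

where $r_q=Gp_q+g$ is the residual of the *unmodified* system (1).

**THEOREM 1.** *Let $E_s$ be diagonal, with $T_s+E_s$ positive definite. For $1\le q\le s$, the iterates (4) satisfy*

$$p_{q+1}=V_qw_q,\quad\text{where}\quad M_qw_q=-V_q^Tg. \tag{5}$$

*The final iterate satisfies*

$$(G+V_sE_sV_s^T)\,p_{s+1}=-g.$$

*Proof.* We use induction on $q$. Write $p_q=V_qz$, where $z$ is $w_{q-1}$ with a zero appended ($z=0$ if $q=1$). The first $q-1$ entries of $M_qz+V_q^Tg$ vanish by the induction hypothesis. The last entry is $v_q^Tr_q$, because $T_qz=V_q^TGp_q$ and $E_qz$ ends in a zero. Hence

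$$M_qz+V_q^Tg=(v_q^Tr_q)e_q,\qquad\text{while}\qquad M_qL_q^{-T}e_q=L_qD_qe_q=d_qe_q .$$

Adding $\tau_q$ times the second equation to the first gives (5), with $w_q=z+\tau_qL_q^{-T}e_q$. Finally, by (3) and because $g$ is a multiple of $v_1$,

$$(G+V_sE_sV_s^T)V_sw_s=V_sM_sw_s=-V_sV_s^Tg=-g.\qquad\square$$

If $s<n$, the matrix in Theorem 1 need not be positive definite on the whole space. As Nash observed, this can be repaired without changing the solution.

**COROLLARY 1.** *Under the hypothesis of Theorem 1, $V_s$ extends to an orthogonal matrix $V$, and $E_s$ to a diagonal matrix $E$, such that $G+VEV^T$ is positive definite, $(G+VEV^T)p_{s+1}=-g$, and $\|VEV^T\|=\|E\|$.*

*Proof.* Take any orthogonal $V=(V_s,W)$, and let $E=\operatorname{diag}(E_s,\mu I)$ with $\mu>\|G\|$. By (3),

$$V^T(G+VEV^T)V=\operatorname{diag}(M_s,\;W^TGW+\mu I),$$

which is positive definite. The added term $\mu WW^T$ annihilates $p_{s+1}$, and the norms agree because $V$ is orthogonal. □

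### 2.3. Nash's factorization.

Now let $T_i$ be any symmetric tridiagonal matrix of order $i$, with entries named as above, and fix $\delta>0$. Each diagonal entry receives a first correction $\rho_j$, which produces a provisional pivot $a_j\ge\delta$. It receives a second correction $\sigma_j$ when the next row arrives.

Start with $\rho_1=\max\{0,\delta-\alpha_1\}$ and $a_1=\alpha_1+\rho_1$. For $j=1,\dots,i-1$, let $(\sigma_j,\rho_{j+1})$ solve

$$\text{minimize }\ \sigma+\rho\quad\text{subject to}\quad \sigma\ge0,\quad\rho\ge0,\quad \alpha_{j+1}+\rho-\frac{\beta_{j+1}^2}{a_j+\sigma}\ge\delta, \tag{6}$$

and set

$$d_j=a_j+\sigma_j,\qquad l_{j+1}=\beta_{j+1}/d_j,\qquad a_{j+1}=\alpha_{j+1}+\rho_{j+1}-\beta_{j+1}^2/d_j.$$

A solution of (6) exists, since the feasible set is a nonempty closed subset of the nonnegative quadrant. Finish with $\sigma_i=0$ and $d_i=a_i$.

Let $L$ be unit lower bidiagonal with subdiagonal entries $l_j$, and let $D=\operatorname{diag}(d_j)$. Multiplying out gives

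$$T_i+E^{(i)}=LDL^T,\qquad E^{(i)}=\operatorname{diag}(\rho_1+\sigma_1,\dots,\rho_i+\sigma_i).$$

Every $d_j$ is at least $\delta$, so $E^{(s)}$ can serve as $E_s$ in Theorem 1.

Nash's text prints $\alpha_2+\rho_2$ for the entry passed to the second stage. For the factorization to hold, this entry must be the pivot $a_2$, as it is in Ansari-Önnestam, Forsgren and Gill (2026). The proof below uses only $a_j\ge\delta$, which is true under either reading.

### 2.4. The bound on the modification.

**THEOREM 2.** *Let $T_i$ be symmetric tridiagonal, let $\delta>0$, and let $E^{(i)}$ be computed as in § 2.3. Put $\gamma_i=\max_{1\le j\le i}|\alpha_j|$ and $\zeta_i=\max_{2\le j\le i}|\beta_j|$, with $\zeta_1=0$. Then*

$$\|E^{(i)}\|\le\gamma_i+\zeta_i+\max\{\delta,\zeta_i\}.$$

*In particular, $\|E^{(i)}\|\le\delta+\gamma_i+2\zeta_i\le3(\delta+\gamma_i+\zeta_i)$.*

*Proof.* Fix $j<i$ and put $a=a_j$, $b=|\beta_{j+1}|$, $c=\alpha_{j+1}-\delta$. Since $a>0$, problem (6) says that the pair $x=a+\sigma_j$, $y=c+\rho_{j+1}$ solves

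$$\text{minimize }\ x+y\quad\text{subject to}\quad x\ge a,\quad y\ge c,\quad xy\ge b^2. \tag{7}$$

Suppose that $x>t=\max\{a,b\}$. Lower $x$ to $t$, and raise $y$ by $(x-t)b/x$. The sum decreases, because $b<x$. The new pair is feasible, because $y\ge b^2/x$ and $t\ge b$ give

$$t\Big(y+\frac{(x-t)b}{x}\Big)\ \ge\ \frac{tb^2}{x}+\frac{(x-t)b^2}{x}\ =\ b^2 .$$

This contradicts minimality. The argument did not use the sign of $a$, so it also applies with $(x,a)$ and $(y,c)$ interchanged. Thus

$$x\le\max\{a,b\},\qquad y\le\max\{c,b\}. \tag{8}$$

Subtracting $a\ge\delta$ and $c\ge-\gamma_i-\delta$, respectively, we get

$$\sigma_j\le\max\{0,\zeta_i-\delta\},\qquad \rho_{j+1}\le\delta+\gamma_i+\zeta_i.$$

The same bounds hold for $\sigma_i=0$ and for $\rho_1\le\delta+\gamma_i$. Their sum therefore bounds every entry of the nonnegative diagonal matrix $E^{(i)}$. □

### 2.5. Further consequences.

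The following observations are not needed for the theorems.

*The explicit formulas.* Nash's rule for solving (6) can be read off from (8). If $ac\ge b^2$, no correction is made. Otherwise a minimizer of (7) has $xy=b^2$, for if not, a coordinate above its lower bound could be reduced. If both $x>a$ and $y>c$, then (8) forces $x=y=b$. Hence the minimizer is one of

$$(b,b),\qquad (a,\;b^2/a),\qquad (b^2/c,\;c),$$

the last arising only when $c>0$. The first is optimal whenever it is feasible, since $x+y\ge2\sqrt{xy}\ge2b$. Failing that, one takes the feasible pair of smaller sum among the other two. This is Nash's rule, so Theorem 2 applies to the algorithm as it is actually computed.

*Equality in the bound.* Let $i\ge3$, and take every $\alpha_j=-\gamma\le0$ and every $\beta_j=\zeta\ge\delta$. Then $a_1=\delta$. Whenever $a_j=\delta$, the bounds (8) force $x=y=\zeta$, so that

$$\sigma_j=\zeta-\delta,\qquad\rho_{j+1}=\delta+\gamma+\zeta,\qquad a_{j+1}=\delta.$$

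Thus $\rho_2+\sigma_2=\gamma+2\zeta$, and the first bound of Theorem 2 is attained.

*Variable targets.* In the variant of Ansari-Önnestam, Forsgren and Gill (2026), a stage either makes no correction or solves (6) with $\delta$ replaced by some $\delta_{j+1}\in[\delta,\delta_{\max}]$. With $c=\alpha_{j+1}-\delta_{j+1}$, the same proof gives their bound $\delta_{\max}+\gamma_i+2\zeta_i$.

## 3. Descent directions for minimization.

A truncated-Newton method may stop (4) at any step and search along the current iterate. Equation (5) shows that this is safe.

**THEOREM 3.** *Let $g\ne0$, and let $E_s$ be diagonal with $T_s+E_s$ positive definite. Then the iterates (4) satisfy $g^Tp_{q+1}<0$ for $1\le q\le s$.*

*Proof.* Since $v_1^Tg\ne0$, equation (5) gives $w_q\ne0$ and

$$g^Tp_{q+1}=(V_q^Tg)^Tw_q=-w_q^TM_qw_q<0.\qquad\square$$

The proof of (5) up to step $q$ involves only the leading block $M_q$. The conclusion therefore also holds for a run that stops at step $q$ using $E^{(q)}$, before the last diagonal entry has received its second correction.

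Of the relations (3), that proof uses only $V_q^TGV_q=T_q$. So Theorem 3 also holds for the preconditioned process of Nash (1984, § 2.6), in which this relation is preserved and $v_1$ is a multiple of $C^{-1}g$ with $C$ positive definite.

## 4. Conclusions.

In exact arithmetic, Nash's three theorems follow from two observations. Each step of the iteration satisfies one more equation of the projected system and leaves the earlier ones intact, which gives Theorems 1 and 3. In the symmetric form (7) of the subproblem, it never pays to raise either coordinate above $|\beta_{j+1}|$, which gives Theorem 2. The effects of rounding error have not been considered.
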